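# Continuous Coloring of Asymmetric Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent construction of complete equivariant Graph Neural Networks (GNNs) rests on the fact that the nodes of an asymmetric geometric graph can be given distinct $\mathrm E(3)$-invariant colors. A network, however, must choose its colors continuously and store them in $C$ scalar channels. We ask how many colors such a rule can guarantee on every asymmetric graph with $N$ nodes. For all $C\ge3$, the answer is $(1-3/C)N+O(\sqrt{N/C}+1)$. At $C=3$ the linear term disappears. For large $N$, the answer is then the least value of $m+r$ over all representations $N=mp+r$ with $p<N$ an odd prime, up to an additive error of six. Finally, coloring all nodes differently requires at least $2N-6$ channels, and at least $21N/8-20$ for infinitely many $N$. Fewer than $23N/8$ always suffice, which beats the count of about $3N$ given by general position.

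## 1 Introduction

Equivariant GNNs commonly form their outputs by combining steerable features with invariant weights. Cen et al. [1] showed that such a model is complete if its weights are complete and its features form a full-rank basis set. They obtain the basis set from a coloring theorem: on an asymmetric geometric graph, some invariant function gives every node its own color. They also propose two practical colorings. The first, distance to the center, is constant on an asymmetric example of theirs. For the second, based on tensor products, they report no failure case.

Their theorem uses integer colors and does not ask for continuity, whereas neural networks are continuous. This leaves a natural question.

> How many colors can a continuous invariant rule with $C$ channels guarantee on all asymmetric graphs with $N$ nodes?

Without rotation invariance, three channels give $N$ colors, since each node can be colored by its coordinates. With rotation invariance, the answer is very different.

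1. **Any number of channels.** For $C\ge3$, the best rule loses about $3N/C$ colors in the worst case (Theorem 2).
2. **Three channels.** The number of surviving colors is $o(\sqrt N)$. Up to an additive constant, it measures how close $N$ is to a small multiple of a prime (Theorem 3).
3. **Unique colors.** The continuous form of the coloring theorem needs between $2N-6$ and $23N/8$ channels, and infinitely often at least $21N/8-20$ (Theorem 5).

For example, on 100 nodes three channels guarantee at most 4 colors, while four channels guarantee at least 27. The impossibility results hold for every continuous architecture, whatever its depth, body order or feature degree.

## 2 Related Work

**Completeness and continuity.** Geometric Weisfeiler–Leman tests [2] analyze GNNs through node colors, and complete message-passing architectures for point clouds are now available [3]. Other recent work studies the symmetry and attainable rank of steerable features [4, 5]. Closest in spirit is the theorem of Dym, Lawrence and Siegel [6] that continuous canonicalization is impossible for rotations and permutations. To our knowledge, the number of colors that a continuous invariant rule can guarantee has not been studied.

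**Equivariant topology.** Blagojević and Ziegler [7] proved that a permutation-equivariant rule with $d-1$ channels can be nonconstant on every configuration of $N$ points in $\mathbb R^d$ exactly when $N$ is not a prime power. Related existence results appear in [8, 9, 10]. These results concern the first two colors. Our obstructions arise where permutations alone impose none.

Several of our tools are borrowed. Forcing coincidences on a cyclic orbit goes back to Cohen and Lusk [11]. Treating one prime at a time is Özaydin's idea [8]. Arguments of that kind recently determined the Schwarz genus of configuration spaces in terms of digit sums [12, 13], and we claim no novelty for the reduction in Lemma 7. Our contributions are the geometric families that force collisions and a bound on the cohomological dimension of spaces of asymmetric shapes.

## 3 Method

Section 3.1 defines the problem. Sections 3.2–3.4 state the three main results, and Section 3.5 applies them to basis sets. The proofs are in Appendix A.

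### 3.1 Preliminaries

**Geometric graph.** We consider fully connected graphs with $N\ge4$ nodes, identical input features and distinct positions $x_1,\dots,x_N\in\mathbb R^3$. As in [1], a graph is *asymmetric* if no isometry other than the identity preserves it.

**Shapes.** Let $\mathcal N\subset\mathbb R^{3N}$ be the set of non-coplanar configurations of distinct points. The shape space $\mathcal M=\mathcal N/\mathrm E(3)$ is a manifold of dimension $3N-6$, on which $S_N$ acts by relabeling. The stabilizer of a shape is its symmetry group, and it embeds in $\mathrm O(3)$. The asymmetric graphs form the open set $\mathcal A\subset\mathcal M$ on which $S_N$ acts freely.

**Colorings.** A continuous $G$-equivariant map is called a *$G$-map*. A *$C$-channel coloring* is an $S_N$-map $h:\mathcal A\to(\mathbb R^C)^N$. We study
$$
q_C(N)=\max_h\ \min_{X\in\mathcal A}\ \#\{h_1(X),\dots,h_N(X)\}.
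$$
The *deficit* of a tuple is its length minus its number of distinct entries. Let $Y_L\subset(\mathbb R^C)^N$ be the set of tuples of deficit at most $L$. Then $q_C(N)\ge N-L$ if and only if there is an $S_N$-map $\mathcal A\to Y_L$.

### 3.2 Counting colors: a perspective based on dimension

Each coincidence of colors imposes $C$ equations, so a generic coloring has deficit at most $(3N-6)/C$. No other coloring does substantially better. The reason is found near graphs made of coaxial regular polygons.

**Proposition 1 (Forced Collisions).** *Let $N=mp+r$, where $p<N$ is an odd prime, $m\ge1$ and $r\ge0$. Let $1\le k\le m$. Every $C$-channel coloring has, on some asymmetric graph, deficit at least*
$$
\ell=\min\{\,k(p-1),\ \ 3m(p-1)+2r-6-(C-1)k(p-1)\,\}.
$$

**Theorem 2 (Guaranteed Colors).** *For all $C\ge3$ and $N\ge4$,*
$$
\Big(1-\frac3C\Big)N\ <\ q_C(N)\ \le\ \Big(1-\frac3C\Big)N+9\sqrt{N/C}+9 .
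$$

### 3.3 Three channels: a perspective based on primes

For $C=3$, general position guarantees only a bounded number of colors. The true answer is governed by
$$
t(N)=\min\{\,m+r:\ N=mp+r,\ \ m\ge1,\ r\ge0,\ p<N\text{ an odd prime}\,\}.
$$

**Theorem 3 (Three Channels).** *For all sufficiently large $N$,*
$$
t(N)\le q_3(N)\le t(N)+6 ,
$$
*and $q_3(N)=t(N)$ if the minimum is attained with $r\ge3$. The upper bound holds for all $N\ge4$.*

The function $t$ is $o(\sqrt N)$. Unlike the minimal digit sum in [12, 13], it is unbounded even on squares of primes (Lemma 8).

To prove the lower bound, we construct a coloring for each Sylow subgroup of $S_N$ and then combine them. Large primes are easy, and small primes need the next result.

For a $p$-subgroup $P\le S_N$, consider the elementary abelian subgroups $E\le P$, including the trivial one, that fix a point of $\mathcal M$. Let $\tau(P)$ be the least number of orbits that such an $E$ has on the nodes. Since $E$ embeds in $\mathrm O(3)$, its order is at most $p$ for odd $p$ and at most 8 for $p=2$. Hence
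$$
\tau(P)\ge N/p\quad(p\text{ odd}),\qquad \tau(P)\ge N/8\quad(p=2).\tag{1}
$$

**Proposition 4 (Dimension Drop).** *If $C\ge3$ and $C(L+1)\ge3N-\tau(P)-1$, there is a $P$-map $\mathcal A\to Y_L$.*

Thus the problem for $P$ behaves as if the shape space had about $\tau(P)$ fewer dimensions.

### 3.4 Reach unique colors

Let $u(N)$ be the least $C$ with $q_C(N)=N$. This is the number of channels needed for a continuous version of the coloring theorem of [1].

**Theorem 5 (Unique Colors).** *For all $N\ge4$,*
$$
2N-6\le u(N)<\tfrac{23}{8}N .
$$
*For infinitely many $N$, we have $u(N)\ge\frac{21}{8}N-20$.*

General position is therefore asymptotically optimal for fixed $C\ge4$. For unique colors, it overestimates the number of channels by a linear amount.

### 3.5 Consequences for basis sets

Consider degree-$l$ features of the form
$$
\tilde v_a=\sum_i\varphi_a(h_i)\,Y^{(l)}(x_i-x_c),
$$
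where $x_c$ is the centroid and $Y^{(l)}$ denotes the solid harmonics. For $l=1$, these are the offsets of the virtual nodes in [1]. Each $\tilde v_a$ is a linear combination of the sums of $Y^{(l)}(x_i-x_c)$ over the color classes. The rank of the features is thus at most the number of colors.

**Corollary 6.** *If $2l+1>q_C(N)$, then for every $C$-channel coloring these features fail to span $\mathbb R^{2l+1}$ on some asymmetric graph. This holds for any number and any choice of the functions $\varphi_a$.*

**Example (100 nodes).** Proposition 1 with $100=97+3$ gives $q_3(100)\le4$. With three channels, these features already fail to be full-rank at degree two. With four channels, general position gives $q_4(100)\ge27$. Taking $100=4\cdot23+8$ and $k=3$ gives $q_4(100)\le34$.

## 4 Conclusion

Asymmetry makes the nodes of each graph distinguishable, but one continuous rule can distinguish them on all graphs only with linearly many channels. We determined the guaranteed number of colors asymptotically for every fixed $C\ge4$, and up to an additive constant for $C=3$.

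## 5 Limitations

We do not remove the additive six in Theorem 3 or make its threshold on $N$ explicit. For unique colors, we only locate $\limsup u(N)/N$ in $[21/8,\,23/8]$. The positive results are existence theorems and give no efficient architecture. The negative results concern the worst case with identical input features.

## A Theoretical Analysis and Proofs

### A.1 Detailed preliminaries

**Linearization.** A shape with stabilizer $K\le S_N$ has a neighborhood that is $K$-equivariantly diffeomorphic to its tangent space. We choose it so small that all stabilizers in it are subgroups of $K$, and we give the tangent space an invariant inner product.

**Obstruction theory.** A smooth manifold $Z$ with a free action of a finite group $G$ is a free $G$-complex. If $Y$ is simply connected, the obstructions to a $G$-map $Z\to Y$ lie in $H^j(Z/G;\pi_{j-1}Y)$.

The space $Y_L$ is the complement of finitely many subspaces of codimension $C(L+1)$, so it is $(C(L+1)-2)$-connected. For $C\ge3$, taking $Z=\mathcal A$ gives the general position bound
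$$
q_C(N)\ge N-\lfloor(3N-6)/C\rfloor.\tag{2}
$$

**Split sets.** Dold's theorem [14] says that there is no $\mathbb Z_p$-map from an $n$-connected space to a free $\mathbb Z_p$-complex of dimension at most $n$. Call an invariant open set *split* if it has a $\mathbb Z_p$-map to the discrete space $\mathbb Z_p$. A cover by $s$ split sets gives, through a partition of unity, a $\mathbb Z_p$-map to the join of $s$ copies of $\mathbb Z_p$. This join is free of dimension $s-1$. Hence a free $\mathbb Z_p$-sphere $S^{n-1}$ cannot be covered by fewer than $n$ split sets.

**Lemma 7 (One Prime at a Time).** *Let $G$ be finite, let $Y$ be a $c$-connected $G$-space with $c\ge1$, and let $Z$ be a free $G$-complex of dimension at most $2c$. If there is a $P$-map $Z\to Y$ for a Sylow $p$-subgroup $P$ at each prime $p$, then there is a $G$-map $Z\to Y$.*

*Proof.* The $G$-maps are the sections of $Z\times_GY\to B=Z/G$. In this range of dimensions, a section exists if and only if the stable cohomotopy Euler class $e$ vanishes [15, §3]. This class is natural under pullback and lies in a module over the stable cohomotopy ring $\pi^0_s(B_+)$.

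For the covering $f:Z/P\to B$, the hypothesis gives $f^*e=0$. The projection formula for the transfer [16] then gives $f_!(1)\,e=0$, where $f_!(1)\in\pi_s^0(B_+)$ has degree $[G:P]$ at every point. These indices have greatest common divisor one, so $ae=0$ for some $a$ of degree one. The element $1-a$ vanishes on the $0$-skeleton of the finite-dimensional complex $B$, and is therefore nilpotent. Thus $a$ is a unit and $e=0$. ∎

### A.2 Forced collisions

**Proof of Proposition 1.** We may assume $\ell\ge1$.

*Step 1: a symmetric graph.* For $1\le j\le m$, place a regular $p$-gon of radius $1/j$ in the plane $z=10j$, centered on the $z$-axis, with a vertex in the positive $x$-direction. Call it ring $j$. Place the other nodes at $(0,0,10j)$ for $m<j\le m+r$. Since $p<N$, we have $m+r\ge2$, so this graph is non-coplanar.

Two nodes are within distance 2 exactly when they have the same height. A symmetry therefore permutes the levels. It preserves each ring, since their diameters differ, and each axis node, since their distances to ring 1 differ. It thus fixes the centroid of each level, and hence the whole axis. The stabilizer is consequently the dihedral group of order $2p$. Let $\mathbb Z_p$ be its rotation subgroup.

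*Step 2: a sphere of nearby graphs.* On any shape fixed by $\mathbb Z_p$, a generator is induced by a rotation of order $p$. Given this rotation, the shape is determined by one node of each ring and the heights of the $r$ axis nodes. Translating along the axis or rotating about it does not change the shape. The fixed shapes therefore have dimension at most $3m+r-2$.

Let $U$ be the orthogonal complement of the $\mathbb Z_p$-fixed vectors in the tangent space. Then
$$
\dim U\ge3N-6-(3m+r-2)=3m(p-1)+2r-4.\tag{3}
$$
The group $\mathbb Z_p$ acts freely on the unit sphere $S\subset U$, which we regard as a subset of $\mathcal M$.

The set $\Sigma$ of symmetric shapes in $S$ is the union of the fixed sets of the $p$ reflections. These closed sets are disjoint, since the product of two different reflections generates $\mathbb Z_p$. As $p$ is odd, $\mathbb Z_p$ permutes the reflections freely by conjugation. Hence $\Sigma$ has a split neighborhood in $S$.

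*Step 3: covering the colors.* We use the Fox–Neuwirth stratification of $(\mathbb R^C)^p$ (see [7, §3]). Sort the $p$ colors lexicographically. Record their order and, for each consecutive pair, the number of leading coordinates that agree. The tuples with a given record form a convex stratum, whose codimension is the sum of these $p-1$ numbers. The rest of its closure consists of strata of larger codimension. A recorded number equals $C$ only when the two colors are equal, so a stratum of deficit $\delta$ has codimension at most $(C-1)(p-1)+\delta$.

Take the product stratification for the first $k$ rings, and keep the strata whose $k$ deficits sum to at most $\ell-1$. Their codimensions are at most
$$
D=(C-1)k(p-1)+\ell-1 .
$$
The group $\mathbb Z_p$ permutes them freely. Indeed, an invariant convex stratum would contain a fixed tuple, whose deficits sum to $k(p-1)\ge\ell$.

Fix a codimension. To each kept stratum of that codimension, assign the open set of points strictly closer to it than to the other such strata. These sets are disjoint, contain their strata, and are permuted freely. Their union is split. So $D+1$ split sets cover all kept strata.

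*Step 4: conclusion.* Suppose that a coloring has deficit at most $\ell-1$ on all of $\mathcal A$. Its restriction to the first $k$ rings maps $S\setminus\Sigma$ equivariantly into the kept strata. Pull back the sets of Step 3 and add the neighborhood of $\Sigma$. This covers $S$ by $D+2$ split sets. By (3) and the definition of $\ell$, we have $D+2\le\dim U-1$, a contradiction. ∎

**Proof of Theorem 2.** The lower bound follows from (2). If $N<4C$, the upper bound exceeds $N$.

Otherwise, put $n=\lfloor N/C\rfloor\ge4$. Bertrand's postulate gives an odd prime $p$ with $\sqrt n<p<2\sqrt n$. Write $n=m'p+r'$ with $0\le r'<p$, so that $m'\ge1$ and $m'+r'\le3\sqrt n$. Apply Proposition 1 with $m=Cm'$, $r=N-mp$ and $k=3m'$. Since $3m=Ck$,
$$
\ell\ge k(p-1)-6=3(n-m'-r')-6\ge\frac{3N}C-9\sqrt{N/C}-9.\qquad∎
$$

### A.3 The dimension drop

**Proof of Proposition 4.** Write $\tau=\tau(P)$ and fix a field $\mathbb F$. Call a locally compact space $W$ *good* if its compactly supported cohomology satisfies $H^i_c(W;\mathbb F)=0$ for all $i<\tau-1$. The empty space is good. We use three standard facts.

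- **(a)** If $W'\subset W$ is closed and good, then $W$ is good if and only if $W\setminus W'$ is good. This follows from the long exact sequence.
- **(b)** If all fibers of a continuous map of locally compact spaces are good, so is its domain. This follows from the Leray spectral sequence with compact supports.
- **(c)** A tower of fiber bundles of manifolds over a point has good total space if, in at least $\tau-1$ stages, the fibers have no compact component. Such fibers have $H_c^0=0$ for all local coefficients. By the same spectral sequence, each such stage raises the vanishing range by one for all local coefficients.

*Step 1: graphs with a prescribed symmetry.* For an elementary abelian $E\le P$, let $\mathcal N^E\subset\mathcal N$ be the closed set of configurations whose shape is fixed by $E$. We claim that $\mathcal N^E$ is good. We may assume it is nonempty, so that $E$ has at least $\tau$ orbits on the nodes.

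Let $E$ act by isometries on a Euclidean space $\Lambda$, and take a fixed point as origin. Let $F(\Lambda)$ be the space of injective equivariant maps $\{1,\dots,N\}\to\Lambda$. A node with stabilizer $K$ must go to the set $\Lambda_K$ of points with stabilizer exactly $K$. This set is open in the subspace fixed by $K$, and $E/K$ acts freely on it.

Placing the orbits one at a time exhibits $F(\Lambda)$ as a tower of Fadell–Neuwirth bundles. Each fiber is some $\Lambda_K$ with finitely many points removed. It has no compact component unless $\Lambda_K=\{0\}$, and at most one orbit can occupy the origin. By (c), $F(\Lambda)$ is good.

Let $F^\circ(\Lambda)\subset F(\Lambda)$ consist of the configurations that affinely span $\Lambda$. We show that it is good by induction on $\dim\Lambda$. For $d<\dim\Lambda$, the configurations with $d$-dimensional span form a locally closed set. Map each of them to its span in the affine Grassmannian. Every nonempty fiber is $F^\circ(\Lambda')$ for an invariant affine subspace $\Lambda'$ of dimension $d$. By induction and (b), these sets are good. By (a), their union is good, and so is its complement $F^\circ(\Lambda)$.

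Finally, each configuration in $\mathcal N^E$ determines a unique isometric action of $E$ on $\mathbb R^3$, and does so continuously. The nonempty fibers of this assignment are spaces $F^\circ(\mathbb R^3)$. The claim follows from (b).

*Step 2: removing the symmetric graphs.* Let $\mathcal N'\subset\mathcal N$ be the open set of configurations whose shape has trivial stabilizer in $P$. Write $\mathbb F_W$ for the constant sheaf on $W$, extended by zero. Consider
$$
0\to\mathbb F_{\mathcal N'}\to\mathbb F_{\mathcal N}\to\bigoplus_{E_0}\mathbb F_{\mathcal N^{E_0}}\to\bigoplus_{E_0<E_1}\mathbb F_{\mathcal N^{E_1}}\to\cdots .
$$
The sums run over chains of nontrivial elementary abelian subgroups of $P$, and the maps into them are alternating sums of restrictions.

This sequence is exact. At a point of $\mathcal N'$ this is clear. At a point with stabilizer $K\ne1$ in $P$, the stalks form the augmented cochain complex of the poset of nontrivial elementary abelian subgroups of $K$. Following Quillen [17], choose a central subgroup $K_0\le K$ of order $p$. The inclusions $E\le EK_0\ge K_0$ contract that poset.

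By Step 1, all terms after $\mathbb F_{\mathcal N'}$ have no compactly supported cohomology below degree $\tau-1$. Hence $\mathcal N'$ is good. Since $\mathcal N'$ is open in $\mathbb R^{3N}$, Poincaré duality gives
$$
H^j(\mathcal N';\mathbb F)=0\qquad\text{for }j>3N-\tau+1 .
$$

*Step 3: passing to shapes.* Put $Z=\mathcal N'/\mathrm{SE}(3)$ and $n=3N-\tau-2$. The principal bundle $\mathcal N'\to Z$ has a connected structure group, homotopy equivalent to $\mathrm{SO}(3)$. If $j$ is the top degree with $H^j(Z;\mathbb F)\ne0$, the Serre spectral sequence gives $H^{j+3}(\mathcal N';\mathbb F)\ne0$. Thus $H^j(Z;\mathbb F)=0$ for $j>n$ and every field $\mathbb F$.

The space $Z$ is semialgebraic, so its integral homology is finitely generated. That homology must then vanish above degree $n$ and be free in degree $n$. Consequently $H^j(Z;A)=0$ for all $j>n$ and all abelian groups $A$.

The finite group $Q=P\times\mathrm E(3)/\mathrm{SE}(3)$ acts freely on $Z$. We claim that
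$$
H^j(Z/Q;M)=0\qquad\text{for all }j>n\text{ and all }Q\text{-modules }M.\tag{4}
$$
Otherwise, let $j>n$ be the largest degree in which this fails for some $M$. Then $H^j(Z/Q;-)$ preserves surjections. Apply it to $\mathbb ZQ\otimes M\to M$. By Shapiro's lemma, $H^j(Z/Q;M)$ is a quotient of $H^j(Z;M)=0$, a contradiction.

*Step 4: the map.* Let the second factor of $Q$ act trivially on $Y_L$. The obstructions to a $Q$-map $Z\to Y_L$ vanish in degrees $j>n$ by (4). They vanish in degrees $j\le n$ by the connectivity of $Y_L$, since $n\le C(L+1)-1$. The resulting map descends to a $P$-map on $\mathcal N'/\mathrm E(3)$, which contains $\mathcal A$. ∎

### A.4 Three channels

**Lemma 8.** *We have $t(N)=o(\sqrt N)$, and $t$ is unbounded on squares of primes.*

*Proof.* We use a special case of the equidistribution estimate in [18, §1]. For real $x=O(R^3)$,
$$
\sum_{\substack{R\le p\le2R\\ p\text{ prime}}}e^{2\pi ix/p}=\int_R^{2R}e^{2\pi ix/v}\frac{dv}{\log v}+O\!\Big(\frac R{\log^2R}\Big).
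$$
Fix $K\ge1$ and an integer $j\neq0$, and take $R=K\sqrt N$ and $x=jN$. Integration by parts shows that the integral is bounded as $N\to\infty$. By the prime number theorem and Weyl's criterion, the fractional parts $\{N/p\}$ for $p\in[R,2R]$ become equidistributed. For large $N$, one of them is less than $K^{-2}$. For that prime, $m=\lfloor N/p\rfloor\le\sqrt N/K$ and $r=p\{N/p\}\le2\sqrt N/K$. So $t(N)\le3\sqrt N/K$, which proves the first claim.

For the second, fix $T$. For $1\le r\le T$, choose distinct primes $p_r>T$ such that $r$ is a square modulo $p_r$. By Dirichlet's theorem, there are arbitrarily large primes $w$ with $w^2\equiv r\pmod{p_r}$ for all these $r$. Suppose that $w^2=mp+r$ with $m+r\le T$. If $r=0$, then $w=m\le T$. If $r\ge1$, then $p_r$ divides $mp$, so $p=p_r$ and $w^2\le Tp_r+T$. Both are impossible for large $w$. ∎

**Proof of Theorem 3.** Proposition 1 with $C=3$ and $k=m$ gives
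$$
q_3(N)\le m+r+\max\{0,\,6-2r\}.
$$
It remains to prove $q_3(N)\ge t$, where $t=t(N)$. By Lemma 8, we may assume $3t\le\sqrt N$ and $N\ge64$.

Put $L=N-t$. The space $Y_L$ is $(3L+1)$-connected, and $3N-6\le2(3L+1)$. By Lemma 7, it suffices to find a $P$-map $\mathcal A\to Y_L$ for a Sylow $p$-subgroup $P\le S_N$ at each prime $p$.

- **$p\le\sqrt N$.** By (1), $\tau(P)\ge\sqrt N\ge3t$. Proposition 4 applies.
- **$\sqrt N<p<N$.** Write $N=mp+r$ with $0\le r<p$. Then $P$ is generated by $m$ disjoint $p$-cycles and has $m+r\ge t$ orbits. Give each orbit its own color, independently of the graph.
- **$p\ge N$.** No nontrivial element of $P$ fixes a point of $\mathcal M$. Indeed, it would be an $N$-cycle induced by a rotation, and one orbit of a rotation is coplanar. So $\tau(P)=N$, and Proposition 4 applies. ∎

### A.5 Unique colors

**Proof of Theorem 5.**

*The upper bound.* Put $C=3N-\lceil N/8\rceil-1<23N/8$. The space $Y_0$ is $(C-2)$-connected, and $3N-6\le2(C-2)$. By Lemma 7, it suffices to treat each Sylow subgroup $P$. For $p=2$, Proposition 4 and (1) give a $P$-map $\mathcal A\to Y_0$.

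Let $p$ be odd. Let $\Pi$ be the space of families $(v_{ij})_{i\ne j}$ of unit vectors in $\mathbb R^C$ with $v_{ji}=-v_{ij}$. This is a product of $\binom N2$ spheres. Consider the $S_N$-map
$$
Y_0\to\Pi,\qquad v_{ij}=\frac{y_i-y_j}{\|y_i-y_j\|}.
$$
By the standard homology of configuration spaces, it is an isomorphism on $H_{C-1}$, and neither space has other reduced homology below degree $2C-2$. Both spaces are simply connected, so the map is $(2C-3)$-connected.

Since $|P|$ is odd, no element of $P$ reverses a pair of nodes. We can therefore orient all pairs $P$-invariantly. Assigning one fixed unit vector to every oriented pair gives a $P$-fixed point of $\Pi$. As $\mathcal A$ is free of dimension at most $2C-3$, the constant map to this point lifts, up to equivariant homotopy, to a $P$-map $\mathcal A\to Y_0$.

*The lower bound for all $N$.* Place nodes 1 and 2 at $(\pm1,0,10)$, and nodes 3 and 4 at $(0,0,20)\pm(\frac14,\frac14,0)$. Place the others on the $z$-axis at heights $30,40,\dots$. As in Appendix A.2, every symmetry preserves both pairs and fixes the axis pointwise. The pairs make an angle of $45^\circ$, so the only nontrivial symmetry is the half-turn.

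The shapes fixed by the corresponding permutation have, near this one, dimension at most $6+(N-4)-2=N$. Its $(-1)$-eigenspace in the tangent space therefore has dimension at least $2N-6$. The unit sphere of this eigenspace consists of asymmetric shapes, and $h_1-h_2$ is odd on it. By the Borsuk–Ulam theorem, $h_1-h_2$ has a zero if $C<2N-6$.

*The lower bound for infinitely many $N$.* Let $a\ge4$ be a power of 4, and put $m=(a+2)/3$ and $N=8m+2$. Let $A\cong\mathbb Z_2^3$ be the group of diagonal sign matrices. Place nodes 1 and 2 at $\pm(0,0,1)$, and let the other nodes form $m$ free $A$-orbits. Choose these so that the diagonal matrix $\sum_ix_ix_i^\top$ has distinct eigenvalues. Every symmetry commutes with this matrix, so the stabilizer is exactly $A$.

Write $H^*(BA;\mathbb F_2)=\mathbb F_2[x,y,z]$, where $x,y,z$ are the sign characters of the three coordinates. We identify characters with linear forms. Each free orbit contributes three copies of the regular representation to $\mathbb R^{3N}$. The six infinitesimal rigid motions carry six different characters. Every character therefore occurs at least $3m-1=a+1$ times in the tangent space of $\mathcal M$.

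Choose subrepresentations $V_1,V_2,V_3$ of this tangent space whose characters, with multiplicity, are the linear factors of
$$
e_1=x^{a+1},\qquad e_2=y^{a+1}(x+y)^a,\qquad e_3=\big(z(z+x)(z+y)(z+x+y)\big)^a .
$$
Let $W=S(V_1)\times S(V_2)\times S(V_3)$ be the product of their unit spheres. Each point of $W$ has nonzero components in three independent characters. Hence $A$ acts freely on $W$, and $W\subset\mathcal A$.

The $e_i$ are the mod 2 Euler classes of the $V_i$. They are monic in $x,y,z$ respectively and form a regular sequence. Three applications of the Gysin sequence give
$$
H^*(W/A;\mathbb F_2)=\mathbb F_2[x,y,z]/(e_1,e_2,e_3),
$$
with basis $x^iy^jz^k$ for $i\le a$, $j\le2a$ and $k<4a$.

Put $\zeta=z^a$, $b=(x^2+xy+y^2)^a$ and $c=(xy(x+y))^a$. Since $a$ is a power of two, the relation $e_3=0$ reads $\zeta^4=b\zeta^2+c\zeta$. It follows that $\zeta^6=c\zeta^3+b^2\zeta^2+bc\zeta$. The relation $e_1=0$ gives $c=x^ay^{2a}$. Thus the expansion of $z^{7a-1}=z^{a-1}\zeta^6$ contains the basis element $x^ay^{2a}z^{4a-1}$, and $z^{7a-1}\ne0$.

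An element of $A$ swaps nodes 1 and 2 exactly when it reverses the third coordinate. So $h_1-h_2$ is a section, over $W/A$, of the sum of $C$ copies of the line bundle with Stiefel–Whitney class $z$. If this section has no zero, then $z^C=0$, which forces $C\ge7a$. Therefore
$$
u(N)\ge7a=\tfrac{21}8(N-2)-14>\tfrac{21}8N-20.\qquad∎
$$
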